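\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\zo}{\{0,1\}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\hu}{\overline{h}}
\newcommand{\hl}{\underline{h}}
\DeclareMathOperator{\polylog}{polylog}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\title{Low Memorization Suffices for Differential Privacy\\
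on Product Distributions and Arbitrary Gaussians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fingerprinting lower bounds, such as the $\Omega(\sqrt{k}\log d)$ bound of Steinke and Ullman for top-$k$ selection, show that an accurate algorithm must remember too much about its sample to be private. We prove that on balanced product distributions over $\zo^d$ this is the only obstacle, for every statistical problem. Up to a square root of a logarithm and additive terms, the sample complexity under $(\eps,\delta)$-differential privacy is the least $n$ for which some accurate algorithm memorizes $O(1+\eps^2 n)$ nats about its $n$ samples. At constant $\eps$, the same holds up to logarithmic factors for Gaussians whose mean and covariance are both unknown and unrestricted.

The proof is a general simulation theorem. On balanced product distributions, any algorithm that uses $n$ samples and memorizes $K$ nats can be imitated privately, in total variation distance, with about $n+\sqrt{nK}/\eps$ samples. We also show that on product distributions one can privately select from an \emph{arbitrary} family of $k$-subsets with $O(\sqrt{k}\log d)$ samples, so no constraint makes top-$k$ selection harder.
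\end{abstract}

\section{Introduction}\label{sec:intro}

We study how many samples it takes to solve a statistical problem under differential privacy \cite{DMNS06}. An algorithm receives independent samples from an unknown population $\cP$ and must output something that is correct for $\cP$. Privacy is required on all datasets, while accuracy is required only for populations in a given model.

The basic model for lower bounds is that of product distributions over $\zo^d$. Here estimating all $d$ means takes $\Omega(\sqrt d)$ samples \cite{BUV14,DSSUV15}. Steinke and Ullman \cite{SU17} showed that finding $k$ coordinates with nearly the largest means takes $\Omega(\sqrt k\log d)$ samples for $k\le d^{1-\Omega(1)}$. Feldman, Lyu, and Talwar \cite{FLT26} recently derived both bounds from one principle: a private algorithm carries only $O(\eps^2n)$ nats of information about its sample, and accuracy forces it to carry more.

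These bounds are known to be tight because each problem has a matching algorithm, and those algorithms use the structure of the problem. For example, top-$k$ selection is solved by choosing one coordinate at a time. This fails if the chosen coordinates must form a tour in a graph or satisfy some other global constraint, and the exponential mechanism \cite{MT07} then needs $k\log d$ samples. Is there a further obstacle to privacy that the lower bound arguments miss?

We show that there is none. Call a product distribution \emph{balanced} if all its means lie in $[1/4,3/4]$. For problems that ask for additive accuracy in the means this is no restriction, because flipping each bit with probability $1/4$ balances any product distribution.

\begin{thm}[Informal version of Corollary~\ref{cor:bits}]\label{thm:intro1}
Suppose a problem on balanced product distributions can be solved without privacy using $n$ samples and a $K$-bit output. If $\log(1/\delta)\le\min\{K,\sqrt{nK}\}$, then it can be solved with $(\eps,\delta)$-differential privacy using $N$ samples, where
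\[
N=O\Big(n+\log d+\frac{\sqrt{nK\log N}}{\eps}\Big).
\]
\end{thm}

So the price of privacy is at most about the geometric mean of the sample size and the output length. Top-$k$ selection has $n=\Theta(\log d)$ and $K=\Theta(k\log d)$, whose geometric mean is exactly the lower bound of \cite{SU17}.

\subsubsection*{A Criterion for Every Problem}

Output length is only an upper bound on what an algorithm remembers. Replacing it by \emph{memorization}, a smoothed form of the information that the output carries about the sample (Definition~\ref{def:mem}), gives a characterization.

\begin{thm}[Informal version of Corollary~\ref{cor:char}]\label{thm:intro2}
Fix any problem on balanced product distributions. Let $n^*$ be the least $n$ such that some algorithm solves it with $n$ samples and memorization $O(1+\eps^2n)$. Then $n^*$ samples are necessary for $(\eps,\delta)$-differential privacy when $\delta$ is small compared with the reciprocal of the sample size. For every $\delta$, $O(m\sqrt{\log m})$ samples suffice, where $m=n^*+\log d+\eps^{-2}\log(1/\delta)$.
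\end{thm}

In particular, the lower bound method of \cite{FLT26} is complete in this model, up to the stated losses. If an accurate algorithm has mutual information $O(\eps^2n)$ with its sample on every population, then a private algorithm exists.

\paragraph{The Role of $\delta$.} Theorem~\ref{thm:intro2} shows that, up to the factor $\sqrt{\log m}$, a small $\delta$ has only an additive cost. On arbitrary datasets the cost can be a factor of $\sqrt{\log(1/\delta)}$ \cite{SU16}, and the general method for reducing $\delta$ squares the sample size \cite{BGH23}.

\subsubsection*{Dependent Attributes}

The characterization extends to populations whose dependence structure has to be learned from the data.

\begin{thm}[Informal version of Theorem~\ref{thm:gauss}]\label{thm:intro3}
Consider any problem on Gaussians $\mathcal N(p,\Sigma)$ in any dimension, with no restriction on $p$ or $\Sigma$. If it can be solved with $n$ samples and memorization $K$, then it can be solved with $(1,\delta)$-differential privacy using $(n+K)\polylog((n+K)/\delta)$ samples.
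\end{thm}

Private algorithms have $K=O(n)$, so this again is a characterization. It covers, for instance, regression with Gaussian design and noise, principal components, and Gaussian graphical models, under any structural assumption and any notion of correctness. We also treat Bayesian networks of bounded in-degree (Corollary~\ref{cor:bn}).

Some assumption on the population is needed. Suppose $\cP$ is uniform on an unknown set of $2^{K/2}$ strings in $\zo^K$, and the task is to output a string in that set. One sample solves this problem. A private algorithm cannot release a string it has seen only once, so it needs $2^{\Omega(K)}$ samples.

\subsubsection*{Application to Constrained Selection}

\begin{thm}[Informal version of Corollaries~\ref{cor:select} and~\ref{cor:gselect}]\label{thm:intro4}
Let $\cS$ be any family of $k$-subsets of $[d]$. On product distributions, $O\big((\sqrt k\log(ed/k)+\log(1/\delta))/\eps\big)$ samples suffice to privately select a set in $\cS$ whose total mean is within $k/10$ of the best in expectation. On Gaussians with bounded variances and arbitrary correlations, $\sqrt k\polylog(d/\delta)$ samples suffice at $\eps=1$.
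\end{thm}

The first bound matches that of \cite{SU17} up to a constant and the additive $\log(1/\delta)$.

\paragraph{What We Do Not Prove.} We were unable to extend Theorem~\ref{thm:intro4} to arbitrary distributions on $\zo^d$, and we leave this open. Lemma~\ref{lem:reg} shows that memorization cannot rule out such an extension. Our algorithms are in general not computationally efficient.

\subsection{Techniques}\label{sec:tech}

Theorems~\ref{thm:intro1} and~\ref{thm:intro2} come from one statement that does not mention correctness at all. The private algorithm reproduces the \emph{output distribution} of the given one.

\begin{thm}[Main Simulation Theorem]\label{thm:main}
There is a constant $C$ such that the following holds. Let $\cA$ be an algorithm on $n$ samples from $\zo^d$. Let $K\ge0$, $\eps\in(0,1]$, and $\delta,\gamma\in(0,1/2)$, and put $L=\log(1/\delta\gamma)$. Suppose
\begin{equation}\label{eq:N}
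N\ge C\Big(n+\log d+\frac{L+\sqrt{n(K+L)\log(N/\gamma)}}{\eps}\Big).
\end{equation}
Then there is an $(\eps,\delta)$-differentially private algorithm $M$ on $N$ samples such that
\[
\TV\big(M(\cP^N),\cA(\cP^n)\big)\le10\gamma
\]
for every balanced product distribution $\cP$ on which $\cA$ has memorization $(K,\gamma)$.
\end{thm}

\subsubsection*{Overview of the Analysis}

Shuffle each column of the dataset independently, keep the first $n$ rows, and run $\cA$. On a product distribution this has exactly the right output distribution. It need not be private, since $\cA$ may react sharply to particular datasets.

We refine the output of $\cA$ so that each refined output says only that the shuffled sample lies in some set $A$. Memorization $K$ means that a typical such set has probability at least about $e^{-K}$. The main step is a hypercontractive inequality, in both the forward and the reverse direction, for the correlation between one row and the shuffled sample (Lemma~\ref{lem:hyper}). It implies that deleting a row changes $\log\Pr[A]$ by a subgaussian amount of order $\sqrt{nK}/N$, whatever the set $A$ and the dimension. The fingerprinting lemma of \cite{SU17} bounds the correlation between a row and the output from below, on average. Our lemma bounds it from above, with tails strong enough for a union bound over all small sets of rows.

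Thus, on a typical dataset, almost all of the output distribution is stable under deletions. The last step turns this into privacy on every dataset while leaving the typical behavior nearly unchanged (Lemma~\ref{lem:wrap}). For Gaussians we replace shuffling by a random rotation of the rows, and we replace hypercontractivity by a theorem of Klartag and Regev \cite{KR11}.

\subsection{Relationship to Previous Algorithms and Reductions}

That privacy limits information about an independent sample is well known \cite{DFH15,RRST16,FLT26}. Information about the sample was proposed as a measure of memorization in \cite{BBFST21}. The closest published converse that we know of is due to Bun et al.\ \cite{BGH23}, building on \cite{GKM21}. It applies to arbitrary populations, but it needs the information to be $O(1)$, and so it characterizes private sample complexity only up to a quadratic gap. We allow information linear in $n$, which closes that gap in our models.

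Private sampling asks for fresh samples from $\cP$, after which any algorithm can be run. It has been studied for product distributions \cite{RSSS21} and Gaussians \cite{GHKM23,ZYE26}, and random linear combinations of Gaussian rows are used in \cite{GHKM23}. Its cost grows polynomially with $d$. Our cost depends on what the given algorithm remembers.

Sample-and-aggregate \cite{NRS07} and later privacy wrappers \cite{LRSS25,SS25} privatize black-box statistics, and robust estimators can be privatized as in \cite{HKMN23,AUZ23}. Lemma~\ref{lem:wrap} is assembled from ideas in this area: Lipschitz envelopes over sub-datasets \cite{LRSS25}, propose-test-release \cite{DL09}, and the comparison of nested volumes in the restricted exponential mechanism of Brown et al.\ \cite{BGSUZ21}. Proving hypercontractivity for one coordinate and then tensorizing is a classical method; see \cite{MOS13} for the reverse direction.

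\section{Preliminaries}\label{sec:prelims}

\subsection{Notational Conventions}

A dataset is a matrix whose rows are individuals. We write $x_{-J}$ for $x$ with the rows in $J$ deleted. We write $\cA(\cP^n)$ for the output distribution of $\cA$ on $n$ independent samples from $\cP$. The algorithms that we simulate have a countable output set $\cY$, and $a(t\mid y)=\Pr[\cA(y)=t]$. For real $q\ne0$ and $\varphi\ge0$, put $\|\varphi\|_q=(\E\varphi^q)^{1/q}$. We write $u_+=\max\{u,0\}$ and $u_-=(-u)_+$. Logarithms are natural, and $c,C$ denote positive absolute constants that may change from line to line.

\subsection{Differential Privacy}

\begin{defn}[\cite{DMNS06}]
An algorithm $M$ is $(\eps,\delta)$-differentially private if $\Pr[M(x)\in E]\le e^\eps\,\Pr[M(x')\in E]+\delta$ for all events $E$ and all datasets $x,x'$ of the same size that differ in one row.
\end{defn}

We call such datasets \emph{neighbors}. We use basic composition and the Laplace mechanism. We also use the fact that running an $(O(1),\delta)$-private algorithm on a small enough random constant fraction of the rows is $(1,\delta)$-private \cite{KLNRS11}.

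\subsection{Memorization}

\begin{defn}\label{def:mem}
An algorithm $\cA$ on $n$ samples has \emph{memorization} $(K,\gamma)$ on $\cP$ if there is a distribution $\nu$ on $\cY$, which may depend on $\cP$, such that
\[
\E_{Y\sim\cP^n}\sum_{t\in\cY}\big(a(t\mid Y)-e^K\nu(t)\big)_+\le\gamma .
\]
\end{defn}

This is a variant of approximate max-information \cite{DFH15}. The following facts are standard in substance.

\begin{lem}\label{lem:mem}
Let $\gamma\in(0,1)$, let $\cP$ be any distribution, and let $Y\sim\cP^n$.
\begin{enumerate}
\item If $|\cY|\le e^K$, then $\cA$ has memorization $(K,0)$.
\item If $I(Y;\cA(Y))\le I$, then $\cA$ has memorization $((I+1)/\gamma,\gamma)$.
\item If $\cA$ is $(\eps,\delta)$-differentially private with $\eps\le1$ and $\delta\le\gamma/4n$, then it has memorization $(C(1+\eps^2n)/\gamma,\gamma)$.
\end{enumerate}
\end{lem}

\begin{proof}
For the first part take $\nu$ uniform. For the others take $\nu=\cA(\cP^n)$, draw $t\sim\cA(Y)$, and let $\iota=\log(a(t\mid Y)/\nu(t))$. It suffices to show $\Pr[\iota>K]\le\gamma$. Since $\E e^{-\iota}\le1$, we have $\E\iota_+\le I+1$, and the second part follows from Markov's inequality.

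For the third part, let $a_i(t)=\E[a(t\mid Y)\mid Y_1,\dots,Y_i]$ and $R_i=a_i(t)/a_{i-1}(t)$, so that $\iota=\sum_i\log R_i$. By convexity, $a_i$ and $a_{i-1}$ satisfy the $(\eps,\delta)$ inequality in both directions. Hence $\Pr[R_i>e^2]\le2\delta$ and $\sum_t(\sqrt{a_i(t)}-\sqrt{a_{i-1}(t)})^2\le C(\eps^2+\delta)$.

Let $\ell(r)$ be $\log r$ clipped to $[-2,2]$. For $r\ge0$, both $r\ell(r)-(r-1)$ and $r\ell(r)^2$ are at most $C(\sqrt r-1)^2$. Given $t$ and $Y_1,\dots,Y_{i-1}$, the row $Y_i$ has density $R_i$ with respect to $\cP$. So the conditional mean and second moment of $\ell(R_i)$ are at most $CH_i$, where $H_i=\int(\sqrt{R_i}-1)^2\,d\cP$ and $\E H_i\le C(\eps^2+\delta)$. Splitting $\sum_i\ell(R_i)$ into its conditional means and a martingale gives
\[
\E\Big(\sum_i\ell(R_i)\Big)_+\le C(v+\sqrt v)\le C(1+\eps^2n),\qquad v=n(\eps^2+\delta).
\]
Finally, $\iota\le\sum_i\ell(R_i)$ except with probability $2n\delta\le\gamma/2$. Apply Markov's inequality.
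\end{proof}

\section{Proof of the Main Simulation Theorem (Theorem~\ref{thm:main})}\label{sec:main}

We begin by refining the output of $\cA$. Let $\cZ=\cY\times(0,1]$, with counting measure times Lebesgue measure. For $z=(t,\ell)\in\cZ$ put
\[
A_z=\{y: a(t\mid y)\ge\ell\}.
\]
For a dataset $x$ with at least $n$ rows, let $R(x)$ be the first $n$ rows obtained after permuting each column independently and uniformly. Define
\[
g_J(x,z)=\Pr[R(x_{-J})\in A_z],\qquad g=g_\emptyset,\qquad K_0=K+\log(1/\gamma).
\]
Each $g_J(x,\cdot)$ is a probability density on $\cZ$, because $\int\one[y\in A_z]\,dz=1$ for every $y$. Integrals without a stated domain are over $\cZ$.

\begin{lem}\label{lem:slice}
Suppose that $X$ is a random dataset with $R(X)\sim\cP^n$, and that $\cA$ has memorization $(K,\gamma)$ on $\cP$. If $(t,\ell)$ is drawn from $g(X,\cdot)$, then $t\sim\cA(\cP^n)$. Moreover, $\E\int g\,\one[g<e^{-K_0}]\le2\gamma$.
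\end{lem}

\begin{proof}
We have $\E g(X,(t,\ell))=\Pr_{Y\sim\cP^n}[a(t\mid Y)\ge\ell]$. Integrating over $\ell$ proves the first claim. Integrating over the region $\ell>e^K\nu(t)$ gives at most $\gamma$, by Definition~\ref{def:mem}. The rest of $\cZ$ has measure at most $e^K$, so it contributes at most $e^{K-K_0}=\gamma$.
\end{proof}

\subsection{Privacy via Deletions}

The next lemma makes no assumption about the data.

\begin{lem}\label{lem:wrap}
Let $0<\eta\le\log4$, and let $D\ge2$ be an integer with $8D\le N$. For each $J\subset[N]$ with $|J|\le8D$, let $h_J(x,\cdot)$ be a nonnegative integrable function on a measure space $\cZ$ that depends on $x$ only through $x_{-J}$. Put
\[
\hu=\max_{|J|\le8D}e^{-\eta|J|}h_J,\qquad \hl=\min_{|J|\le8D}e^{\eta|J|}h_J .
\]
There is a $(7\eta,2e^{-\eta D/2})$-differentially private algorithm $M$ with outputs in $\cZ\cup\{\bot\}$ such that the following hold for each $x$.
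\begin{enumerate}
\item If $0<\int\hu\le e^{\eta D}\int\hl$, then $M(x)=\bot$ with probability at most $e^{-\eta D/2}$. Given $M(x)\ne\bot$, the output has density proportional to a function $w$ with $\hl\le w\le\hu$.
\item If $e^{\eta D}\ge3$ and $f$ is any probability density on $\cZ$, then $\TV(M(x),f)\le2\Delta+e^{-\eta D/2}$, where $\Delta=\int(\hu-f)_++\int(f-\hl)_+$.
\end{enumerate}
\end{lem}

\begin{proof}
For $0\le j\le8D$ define
\[
w_j(x)=\min_{|J|\le j}\ \max_{J'\supseteq J,\ |J'|\le8D}e^{\eta(2|J|-|J'|)}h_{J'}(x).
\]
Then $\hu=w_0\ge w_1\ge\dots\ge w_{8D}\ge\hl$. If $x$ and $x'$ differ only in row $i$, then for $j<8D$,
\begin{equation}\label{eq:inter}
w_{j+1}(x)\le e^{2\eta}w_j(x').
\end{equation}
To see this, take a minimizing $J$ for $x'$ and use $J\cup\{i\}$ for $x$. Every $J'$ in the resulting maximum contains $i$, so $h_{J'}(x)=h_{J'}(x')$.

Let $W=\sum_{j=D}^{8D}e^{\eta j}w_j$ and $\delta_0=e^{-\eta D}$. Call a dataset \emph{safe} if $\int W>0$ and $e^{\eta D}\int w_D\le\delta_0\int W$. Let $s(x)$ be the Hamming distance from $x$ to the nearest unsafe dataset, or $N+1$ if there is none. The algorithm outputs $\bot$ if $s(x)+\mathrm{Lap}(1/\eta)\le D/2$ or $\int W(x)=0$. Otherwise it samples with density proportional to $W(x)$.

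\emph{Privacy.} The noisy test is $(\eta,0)$-private. Let $x,x'$ be neighbors. If either is unsafe, then each passes the test with probability at most $\frac12e^{-\eta(D/2-1)}\le2e^{-\eta D/2}$, which suffices. Suppose both are safe. By \eqref{eq:inter}, $W(x)\le e^{\eta D}w_D(x)+e^{3\eta}W(x')$. So for each event $E$,
\[
\int_EW(x)\le\delta_0\int W(x)+e^{3\eta}\int_EW(x').
\]
Exchanging $x$ and $x'$ and taking $E=\cZ$ gives $(1-\delta_0)\int W(x')\le e^{3\eta}\int W(x)$. Hence the normalized probabilities of $E$ satisfy $(1-\delta_0)\Pr_x[E]\le\delta_0+e^{6\eta}\Pr_{x'}[E]$. The sampling step is therefore $(6\eta,2\delta_0)$-private on this pair, and we compose it with the test.

\emph{Part 1.} Let $y$ be within distance $D$ of $x$. Iterating \eqref{eq:inter} gives $w_D(y)\le e^{2\eta D}\hu(x)$ and $w_{7D}(y)\ge e^{-2\eta D}\hl(x)$. Therefore
\[
\frac{e^{\eta D}\int w_D(y)}{\int W(y)}\le\frac{e^{3\eta D}\int\hu(x)}{e^{5\eta D}\int\hl(x)}\le\delta_0 ,
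\]
so $y$ is safe. Thus $s(x)>D$, which bounds the probability of $\bot$. Also $W$ is a multiple of a convex combination of the $w_j$.

\emph{Part 2.} We may assume $\Delta<1/2$. Then $\int\hu\le3/2$ and $\int\hl\ge1/2$, so Part 1 applies. We have $\int|w-f|\le\Delta$, and normalizing $w$ moves it by at most $\Delta$ in $L^1$.
\end{proof}

\subsection{Accuracy via Resampling}

To apply Lemma~\ref{lem:wrap} we must show that $g_J$ is usually within a factor $e^{\eta|J|}$ of $g$, for all small $J$ at once.

\subsubsection{Resampling Lemma}

\begin{lem}\label{lem:hyper}
Fix a Boolean matrix with $m\ge400n$ rows and all column means in $[1/8,7/8]$. Permute its columns' entries independently and uniformly. Let $Y$ be the first $n$ rows and $V$ the last row. For $\varphi\ge0$ put $T\varphi(V)=\E[\varphi(Y)\mid V]$. If $\rho\ge512n/m^2$ and $2\le q\le1/(2\rho)$, then
\[
\|T\varphi\|_q\le\|\varphi\|_{1+\rho q}
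\qquad\text{and}\qquad
\|T\varphi\|_{-q}\ge\|\varphi\|_{1-\rho q}.
\]
\end{lem}

\begin{proof}
By a limiting argument we may assume $\varphi>0$. The operator $T$ is a tensor product over the columns. Since $1+\rho q\le q$ and $-q\le1-\rho q$, both inequalities tensorize: apply them one column at a time, and exchange the order of the norms by Minkowski's inequality. So assume there is one column, with mean $\pi$, and normalize $\E\varphi=1$.

We have $\Pr[V=1\mid Y]=\pi+U$, where $U=-\sum_{i\le n}(Y_i-\pi)/(m-n)$. Thus $|U|\le1/399$. Hoeffding's inequality for sampling without replacement \cite{Hoe63} gives
\begin{equation}\label{eq:hoef}
\E e^{\lambda U}\le e^{\lambda^2s^2/2}\quad\text{for all }\lambda\in\R,
\qquad\text{where } s^2=\frac{n}{4(m-n)^2}\le\frac{\rho}{1536}.
\end{equation}
Let $b=\E[\varphi U]$ and $\theta=\rho q\le1/2$. By Bayes' rule, $T\varphi(1)=1+b/\pi$ and $T\varphi(0)=1-b/(1-\pi)$. So $T\varphi=1+u$, where $\E u=0$ and $|u|\le8|b|\le1/2$.

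\emph{Forward inequality.} By Hoeffding's lemma, $\log\|T\varphi\|_q\le\frac1q\log\E e^{qu}\le32qb^2$. The variational formula for relative entropy and \eqref{eq:hoef} give $\E[\varphi\log\varphi]\ge b^2/2s^2$. By Jensen's inequality,
\[
\log\|\varphi\|_{1+\theta}\ge\frac{\theta}{1+\theta}\,\E[\varphi\log\varphi]\ge\frac{\rho qb^2}{3s^2}\ge32qb^2 .
\]

\emph{Reverse inequality.} From $\log(1+u)\ge u-u^2$ we get $-\log\|T\varphi\|_{-q}\le96qb^2$. We also have $T\varphi\ge e^{-16|b|}$. Put $\lambda=192\,\mathrm{sign}(b)\min\{q|b|,1\}$. The two bounds together give
\[
\log\|T\varphi\|_{-q}\ge-\lambda b/2 .
\]
It remains to show $\log\|\varphi\|_{1-\theta}\le-\lambda b/2$. Let $y=\lambda U$, so that $|y|\le1/2$, and let $r=(1-\theta)/\theta\ge1$. By H\"older's inequality,
\[
\|\varphi\|_{1-\theta}\le\E[\varphi(1-y)]\cdot\big(\E(1-y)^{-r}\big)^{1/r}.
\]
The first factor is $1-\lambda b$. For the second, $(1-y)^{-r}\le e^{ry+ry^2}$. Also $e^{2ry^2}\le\cosh(3ry)$, because $\log\cosh v\ge\min\{v^2,|v|\}/3$. So Cauchy--Schwarz and \eqref{eq:hoef} give
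\[
\E(1-y)^{-r}\le\big(\E e^{2ry}\cdot\E\cosh(3ry)\big)^{1/2}\le e^{4r^2\lambda^2s^2}.
\]
Since $r\le1/(\rho q)$ and $\lambda^2\le192q\lambda b$, we conclude that
\[
\log\|\varphi\|_{1-\theta}\le-\lambda b+4r\lambda^2s^2\le-\lambda b+\frac{768s^2}{\rho}\lambda b\le-\frac{\lambda b}{2}.\qedhere
\]
\end{proof}

\subsubsection{Using the Resampling Lemma}

Let $X\sim\cP^N$ for a product distribution $\cP$. Let $\cF_0$ be generated by the column sums of $X$, and note that $g$ is $\cF_0$-measurable. Call $X$ \emph{regular} if all its column means lie in $[1/5,4/5]$. Put $\rho=2048n/N^2$.

\begin{lem}\label{lem:moment}
Suppose $N\ge800n$ and $1\le|J|\le N/20$. Let $q$ be real, with $|q|\ge4$ and $\rho|q||J|\le1/4$. If $X$ is regular, then for every $z$ with $g>0$,
\[
\E[g_J^{\,q}\mid\cF_0]\le g^{\,q/(1+\rho q|J|)} .
\]
\end{lem}

\begin{proof}
Let $J_i$ consist of the first $i$ elements of $J$, and let $\cF_i$ be generated by $\cF_0$ and the rows in $J_i$. Given $\cF_i$, the columns of $X_{-J_i}$ are independent uniform arrangements of known entries. Their means lie in $[1/8,7/8]$, and they have at least $N/2$ entries. Apply Lemma~\ref{lem:hyper} with $\varphi=\one_{A_z}$, taking $V$ to be the next deleted row. Then $\E\varphi=g_{J_i}$ and $T\varphi(V)=g_{J_{i+1}}$. Hence
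\[
\E[g_{J_{i+1}}^{\,r}\mid\cF_i]\le g_{J_i}^{\,r/(1+\rho r)}
\qquad\text{whenever }2\le|r|\le1/(2\rho).
\]
Each use of this inequality adds $\rho$ to the reciprocal of the exponent. Starting from $q$, all exponents that occur have absolute value between $\frac45|q|$ and $\frac43|q|$, so we may use it $|J|$ times.
\end{proof}

\subsection{Putting it Together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set
\[
\eta=\frac\eps7,\qquad
D=\Big\lceil\frac2\eta\log\frac2{\delta\gamma}\Big\rceil,\qquad
\Lambda=K_0+16\eta D+1,\qquad
q=\frac2\eta\log\frac{2N}\gamma .
\]
Then $\Lambda=O(K+L)$ and $q\ge4$. By \eqref{eq:N} we have $N\ge800n$, $8D\le N/20$, and
\begin{equation}\label{eq:key}
\rho q\Lambda\le\eta/8 .
\end{equation}
In particular $8\rho qD\le1/16$. Apply Lemma~\ref{lem:wrap} to
\[
h_J=g_J\,\one[g_J\ge e^{-K_0-8\eta D}],
\]
and output the first component of $z$, or an arbitrary fixed output in place of $\bot$. This algorithm is $(\eps,\delta)$-differentially private and does not depend on $\cP$.

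Now fix $\cP$ as in the theorem. By Hoeffding's inequality and \eqref{eq:N}, $X$ is regular except with probability $\gamma$. Condition on regular column sums. Fix $z$ and $J$ with $1\le j=|J|\le8D$, and put
\[
\hat g=\max\{g,e^{-\Lambda}\},\qquad \pi_J=e^{-q\eta j/2}=(\gamma/2N)^j .
\]
Note that $\sum_{J\ne\emptyset}\pi_J\le e^{\gamma/2}-1\le\gamma$.

If $g\ge e^{-K_0}$, then Markov's inequality, Lemma~\ref{lem:moment} with exponent $-q$, and \eqref{eq:key} give
\begin{equation}\label{eq:low}
\Pr[g_J<e^{-\eta j}g\mid\cF_0]\le\exp(-q\eta j+2\rho q^2j\Lambda)\le\pi_J .
\end{equation}
For every value of $g$, Lemma~\ref{lem:moment} gives $\E[g_J^q\mid\cF_0]\le g\,\hat g^{\,q-1}e^{\rho q^2j\Lambda}$. (If $g=0$, then $g_J=0$ almost surely.) Therefore
\begin{equation}\label{eq:up}
\E\big[g_J\one[g_J>e^{\eta j}\hat g]\mid\cF_0\big]\le g\exp\big(\rho q^2j\Lambda-(q-1)\eta j\big)\le g\,\pi_J .
\end{equation}

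Suppose $g_J\le e^{\eta j}\hat g$. If $\hat g=g$, then $e^{-\eta j}h_J\le g$. If $\hat g=e^{-\Lambda}$, then $h_J=0$ by the choice of $\Lambda$. So $(\hu-g)_+\le\sum_{J\ne\emptyset}g_J\one[g_J>e^{\eta|J|}\hat g]$, and \eqref{eq:up} gives $\E[\int(\hu-g)_+\mid\cF_0]\le\gamma$.

Next, $\hl\le g$ always. Equality holds if $g\ge e^{-K_0}$ and none of the events in \eqref{eq:low} occurs. By \eqref{eq:low} and Lemma~\ref{lem:slice}, the regular datasets contribute at most $3\gamma$ to $\E\int(g-\hl)$.

Use Part 2 of Lemma~\ref{lem:wrap} with $f=g(X,\cdot)$. The expected total variation distance between the output and $g(X,\cdot)$ is at most $\gamma+2(\gamma+3\gamma)+\gamma=10\gamma$. Lemma~\ref{lem:slice} finishes the proof.
\end{proof}

\section{Using our Simulation Theorem}\label{sec:apps}

\subsection{Application to Arbitrary Problems}

A \emph{problem} is a family of populations together with a set of correct outputs for each. An algorithm \emph{solves it with error $\beta$} if it is correct with probability at least $1-\beta$ on every population in the family. In this subsection the populations are balanced product distributions, $\eps\le1$, $\delta<1/2$, and $\gamma\in(0,1/2)$ is a constant.

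\begin{cor}\label{cor:bits}
If an algorithm with $n$ samples and at most $e^K$ outputs solves a problem with error $\beta$, then an $(\eps,\delta)$-differentially private algorithm solves it with error $\beta+10\gamma$ for any $N$ satisfying \eqref{eq:N}.
\end{cor}

\begin{cor}\label{cor:char}
Every $(\eps,\gamma/4n)$-differentially private algorithm on $n$ samples has memorization $(O(1+\eps^2n),\gamma)$. Conversely, suppose an algorithm with $n$ samples solves a problem with error $\beta$, and has memorization $(O(1+\eps^2n),\gamma)$ on each of its populations. Then an $(\eps,\delta)$-differentially private algorithm solves it with error $\beta+10\gamma$ using $O(m\sqrt{\log m})$ samples, where $m=n+\log d+\eps^{-2}\log(1/\delta)$.
\end{cor}

\begin{proof}[Proof of both corollaries]
Combine Lemma~\ref{lem:mem} with Theorem~\ref{thm:main}. When $K=O(1+\eps^2n)$, we have $\sqrt{n(K+L)}/\eps=O(n+L/\eps^2)$.
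\end{proof}

\subsection{Application to Bayesian Networks and Gaussians}

Simulation passes between models whose samples can be converted into each other.

\begin{lem}\label{lem:transfer}
Suppose each population $\cP$ in a model is paired with a population $\cQ$. Let $F,G$ be randomized maps, independent of the pair, with $\TV(F(\cP^b),\cQ)\le\zeta$ and $\TV(G(\cQ^{b'}),\cP)\le\zeta$. Let $\cA'$ apply $G$ to $n$ disjoint blocks and then run $\cA$. If $\cA$ has memorization $(K,\gamma)$ on $\cP$, then $\cA'$ has memorization $(K,\gamma+n\zeta)$ on $\cQ$. A private simulation of $\cA'$ with $N$ samples gives an equally private simulation of $\cA$ with $bN$ samples and additional error $(n+N)\zeta$.
\end{lem}

\begin{proof}
The sum in Definition~\ref{def:mem} is convex in $a(\cdot\mid Y)$ and lies in $[0,1]$, which gives the first claim. For the second, apply $F$ to $N$ disjoint blocks and run the simulation of $\cA'$. Each original row affects only one block.
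\end{proof}

\begin{cor}\label{cor:bn}
Fix a directed acyclic graph on $[d]$ of constant in-degree. Theorem~\ref{thm:main} holds for the Boolean Bayesian networks on this graph whose conditional probabilities lie in $[1/4,3/4]$, with $O(\log(dN/\gamma))$ times as many samples and error $11\gamma$.
\end{cor}

\begin{proof}
Let $\cQ$ have one independent coin for each node and each assignment to its parents, with the corresponding conditional probability as its mean. This is a balanced product distribution in dimension $O(d)$, and one sample from it generates one sample from $\cP$.

Conversely, given $b$ rows from $\cP$, read each coin from the first row in which its parent assignment occurs. If we generate the rows from an independent sequence of tosses for each coin, then this reads the first toss of each sequence. Each assignment occurs in each row with probability $\Omega(1)$. So $b=O(\log(d/\zeta))$ rows reveal every coin except with probability $\zeta$. Take $\zeta=\gamma/N$. Since $G$ is exact, the additional error is $N\zeta$.
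\end{proof}

For Gaussians we need a different resampling step. If $x$ has $m\ge n$ rows, let $R(x)=U^\top x$, where $U$ is a uniformly random $m\times n$ matrix with orthonormal columns. If the rows of $X$ are independent draws from $\cP=\mathcal N(0,\Sigma)$, then $R(X)\sim\cP^n$, whatever $\Sigma$ is. We define $g_J$ using this $R$, so Lemma~\ref{lem:slice} still applies.

\begin{lem}\label{lem:rot}
Let $X$ have $m$ independent rows from $\mathcal N(0,\Sigma)$. Let $r\ge1$ and $\Lambda\ge0$, and suppose $m\ge\max\{2n,Cr^2(\Lambda+1)\}$. For all $z$ and $i$, on the event $g\ge e^{-\Lambda}$,
\[
\Pr[g_{\{i\}}<g/4\mid X^\top X]\le e^{-r}.
\]
\end{lem}

\begin{proof}
Given $X^\top X$, we can write $X=Ox_0$ with $x_0$ fixed and $O$ a uniformly random orthogonal matrix. Let $A=\{U:U^\top x_0\in A_z\}$ and $v=O^\top e_i$. Then $g=\Pr[U\in A]$. Also $g_{\{i\}}=\psi(v)$, where $\psi(v)$ is the probability of $A$ for a uniform $U$ with columns orthogonal to $v$. The vector $v$ has the uniform distribution $\sigma$ on the sphere.

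Let $B=\{v:\psi(v)<g/4\}$, and suppose $\sigma(B)>e^{-r}$. Draw $v$, and then draw $U$ orthogonal to $v$. Then $\Pr[U\in A,\ v\in B]<g\,\sigma(B)/4$. The same pair can be drawn by choosing $U$ first and then a uniform unit vector $v$ orthogonal to its columns. By Lemma~\ref{lem:KR} in the appendix, $\Pr[v\in B\mid U]\ge\sigma(B)/2$ except for a set of $U$ of probability $e^{-cm/r^2}\le g/2$. So $\Pr[U\in A,\ v\in B]\ge g\,\sigma(B)/4$, a contradiction.
\end{proof}

\begin{thm}\label{thm:gauss}
Let $\cA$ be an algorithm on $n$ samples from $\R^d$, let $K\ge0$, and let $\delta,\gamma\in(0,1/2)$. There is a $(1,\delta)$-differentially private $M$ on $N=(n+K)\polylog((n+K)/\delta\gamma)$ samples such that $\TV(M(\cP^N),\cA(\cP^n))=O(\gamma)$ for every Gaussian $\cP$ on which $\cA$ has memorization $(K,\gamma)$.
\end{thm}

\begin{proof}
First suppose $\cP$ has mean zero. Set
\[
\eta=\log4,\quad D=\Big\lceil\frac2\eta\log\frac2{\delta\gamma}\Big\rceil,\quad
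\Lambda=K_0+8\eta D,\quad r=8D\log(N+1)+\log\frac1\gamma,
\]
and take $N\ge C(n+r^2\Lambda)$. For $S\subset[N]$, let $g^S$ be the density $g$ computed from the rows in $S$, or a fixed density if $|S|<n$. Let $S$ be a uniformly random subset of $[N]$, and apply Lemma~\ref{lem:wrap} to $h_J=\E_S\,g^{S\setminus J}$.

Each $i$ is missing from $S$ with probability $1/2$, so $h_{J\cup\{i\}}\le2h_J$. Hence $\hu=h_\emptyset$.

Call $(S,z)$ \emph{good} if $g^{S\setminus J}\ge4^{-|J|}g^S$ for all $|J|\le8D$. Then $\hl\ge\E_S[g^S\one[\text{good}]]$. Suppose $|S|\ge N/4$, $g^S\ge e^{-K_0}$, and $(S,z)$ is not good. Take a minimal violating set $J$, and let $J'$ be $J$ without its largest element. Then $g^{S\setminus J'}\ge e^{-\Lambda}$ and $g^{S\setminus J}<g^{S\setminus J'}/4$.

For each fixed $J$, apply Lemma~\ref{lem:rot} to the rows in $S\setminus J'$, conditioning also on the rows in $J'$. This conditioning determines $g^S$. By a union bound, given $g^S\ge e^{-K_0}$, the pair is not good with probability at most $(N+1)^{8D}e^{-r}\le\gamma$. Together with Lemma~\ref{lem:slice} and $\Pr[|S|<N/4]\le\gamma$, this gives $\E\int(h_\emptyset-\hl)\le4\gamma$.

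Part 2 of Lemma~\ref{lem:wrap} with $f=h_\emptyset$ now gives a $(7\log4,\delta)$-private simulation with error $O(\gamma)$. Subsampling makes it $(1,\delta)$-private at a constant factor in the sample size.

For $\cP=\mathcal N(p,\Sigma)$ we use Lemma~\ref{lem:transfer}. Let $\cQ$ be the law of $(\xi,\xi p+Z)$, where $\xi\sim\mathcal N(0,1)$ and $Z\sim\mathcal N(0,\Sigma)$ are independent. This is a Gaussian with mean zero.
\begin{itemize}
\item The map $F$ takes $b\ge2$ rows $X_i$ and draws $\xi$. It picks a unit vector $u\in\R^b$, depending only on $\xi$, with $\sum_iu_i=\xi$. It outputs $(\xi,\sum_iu_iX_i)$.
\item The map $G$ takes $b$ rows $(\xi_i,V_i)$. It picks a unit vector $u$, depending only on the $\xi_i$, with $\sum_iu_i\xi_i=1$. It outputs $\sum_iu_iV_i$.
\end{itemize}
These maps are exact unless $|\xi|>\sqrt b$ or $\sum_i\xi_i^2<1$, respectively. Both events have probability $e^{-\Omega(b)}$, so a logarithmic $b$ suffices.
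\end{proof}

\subsection{Application to Constrained Selection}

Corollary~\ref{cor:bits} already handles selection up to a factor $\sqrt{\log N}$. For constant accuracy we can remove that factor by using Lemma~\ref{lem:wrap} directly.

\begin{prop}\label{prop:select}
Let $(f_t)_{t\in\cS}$ be finitely many real functions of a row, and let $\sigma>0$. Suppose $\eps\le1$, $\delta,\gamma<1/2$, and $N\ge C\log(1/\delta\gamma)/\eps$. There is an $(\eps,\delta)$-differentially private algorithm with the following property. If each $f_t$ is $\sigma$-subgaussian under $\cP$ about its mean $p_t$, then with probability $1-\gamma$ the output $t$ satisfies
\[
p_t\ge\max_{t'\in\cS}p_{t'}-C\sigma\Big(1+\frac{\log|\cS|}{\eps N}\Big).
\]
\end{prop}

\begin{proof}
Let $\eta=\eps/7$, $D=\lfloor N/16\rfloor$, and $\beta=c\eta N/\sigma$. Apply Lemma~\ref{lem:wrap} on $\cZ=\cS$ with
\[
h_J(t)=\exp\Big(\frac{\beta}{N-|J|}\sum_{i\notin J}f_t(X_i)\Big).
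\]
Put $\xi_t=\frac2N\sum_i|f_t(X_i)-p_t|$. Then $e^{\beta(p_t-\xi_t)}\le\hl(t)\le\hu(t)\le e^{\beta(p_t+\xi_t)}$. A centered $\sigma$-subgaussian $V$ has $\E e^{u|V|}\le e^{Cu\sigma}$ for $0\le u\le1/\sigma$. So $\E e^{\beta\xi_t}\le e^{\eta D/4}$ if $c$ is small.

Let $Z=\sum_te^{\beta p_t}$ and $Z_\pm=\sum_te^{\beta(p_t\pm\xi_t)}$. Except with probability $e^{-\eta D/4}$ we have $Z_+\le e^{\eta D/2}Z$. In that case Cauchy--Schwarz gives $Z_-\ge Z^2/Z_+\ge e^{-\eta D/2}Z$, so Part 1 of the lemma applies. Each $t$ is then output with probability at most $e^{\eta D/2}e^{\beta(p_t+\xi_t)}/Z$.

Take expectations and sum over the $t$ whose means are more than $\alpha$ below the maximum. The total is at most $|\cS|e^{-\beta\alpha+3\eta D/4}$. With $\alpha=(\log|\cS|+\eta D)/\beta$, the overall failure probability is at most $3e^{-\eta D/4}\le\gamma$.
\end{proof}

\begin{cor}\label{cor:select}
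Let $\cS$ be any nonempty family of $k$-subsets of $[d]$, and let $\eps\le1$ and $\delta<1/2$. There is an $(\eps,\delta)$-differentially private algorithm on $O\big((\sqrt k\log(ed/k)+\log(1/\delta))/\eps\big)$ samples whose output $t\in\cS$ satisfies
\[
\E\sum_{j\in t}p^j\ge\max_{t'\in\cS}\sum_{j\in t'}p^j-\frac k{10}
\]
for every product distribution on $\zo^d$ with mean $p$.
\end{cor}

\begin{proof}
We have $\log|\cS|\le k\log(ed/k)$. The functions $f_t(x)=\frac1k\sum_{j\in t}x^j$ are $\frac1{2\sqrt k}$-subgaussian. If $k$ exceeds a large constant, apply Proposition~\ref{prop:select} with $\gamma=1/20$. Otherwise use the exponential mechanism.
\end{proof}

With correlated attributes, averaging over $k$ coordinates no longer reduces the variance, and the output length $k\log d$ is too large for Theorem~\ref{thm:gauss}. So we design a selection rule that memorizes much less than it outputs.

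Identify each $t\in\cS$ with the uniform distribution on its elements. For a distribution $\mu$ on $\cS$, let $\theta(\mu)=\E_{t\sim\mu}t$. For $\lambda,\tau>0$ and $x\in\R^d$, define
\[
\mu_x=\arg\max_\mu\ \langle\theta(\mu),x\rangle+\lambda H(\theta(\mu))+\tau H(\mu),
\]
where $H$ is Shannon entropy.

\begin{lem}\label{lem:reg}
For all $x,y\in\R^d$, $\KL(\mu_x\|\mu_y)\le\|x-y\|_\infty^2/(4\lambda\tau)$.
\end{lem}

\begin{proof}
Write $\theta_x=\theta(\mu_x)$. The maximizer has full support, so $\tau\log\mu_x(t)+\lambda\langle t,\log\theta_x\rangle-\langle t,x\rangle$ does not depend on $t$. Subtract the same expression for $y$ and sum against $\mu_x-\mu_y$. With $J(\mu,\mu')=\KL(\mu\|\mu')+\KL(\mu'\|\mu)$, this gives
\[
\tau J(\mu_x,\mu_y)+\lambda J(\theta_x,\theta_y)=\langle\theta_x-\theta_y,x-y\rangle .
\]
Let $u=\|\theta_x-\theta_y\|_1$. By Pinsker's inequality, $\tau J(\mu_x,\mu_y)\le u\|x-y\|_\infty-\lambda u^2$. Maximize over $u$.
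\end{proof}

\begin{cor}\label{cor:gselect}
Let $\cS$ be any nonempty family of $k$-subsets of $[d]$, and let $\alpha\in(0,1)$. There is a $(1,\delta)$-differentially private algorithm on $(\sqrt k/\alpha+1/\alpha^2)\polylog(d/\alpha\delta)$ samples with the following property. For every $\mathcal N(p,\Sigma)$ with all $\Sigma_{jj}\le1$, its output satisfies $\langle t,p\rangle\ge\max_{t'\in\cS}\langle t',p\rangle-\alpha$ with probability $0.9$.
\end{cor}

\begin{proof}
Let $\cA$ output $t\sim\mu_{\bar X}$, where $\bar X$ is the mean of $n$ rows. Take $\lambda=c\alpha/\log(2d)$ and $\tau=\lambda/k$. We have $\E\|\bar X-p\|_\infty^2\le C\log(2d)/n$. The expected suboptimality of $t$ is at most
\[
2\,\E\|\bar X-p\|_\infty+\lambda\log d+\tau\log|\cS|,
\]
which is at most $\alpha/20$ once $n\ge C\log(2d)/\alpha^2$. By Lemma~\ref{lem:reg},
\[
I(X;t)\le\E\,\KL(\mu_{\bar X}\|\mu_p)\le\frac{Ck\log^3(2d)}{\alpha^2n}.
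\]
This is at most $n$ once $n\ge C\sqrt k\log^{3/2}(2d)/\alpha$. Apply Markov's inequality, Lemma~\ref{lem:mem}, and Theorem~\ref{thm:gauss} with a small constant $\gamma$.
\end{proof}

The information bound in this proof holds equally for every distribution on $\zo^d$. So a memorization argument cannot prove a lower bound above $\sqrt k\polylog d$ at constant accuracy and privacy, for any family $\cS$.

\appendix
\section{Sampling the Sphere by a Random Subspace}

Let $\sigma$ be the uniform probability measure on $S^{m-1}$. For a subspace $H$, let $\sigma_H$ be the uniform probability measure on its unit sphere. Klartag and Regev \cite[Theorem 5.1]{KR11} prove that, for a measurable $B\subset S^{m-1}$ of positive measure, a uniformly random hyperplane $H$ through the origin, and $0<u<1$,
\begin{equation}\label{eq:KR}
\Pr\Big[\Big|\frac{\sigma_H(B)}{\sigma(B)}-1\Big|\ge u\Big]\le C\exp\Big(-\frac{cmu}{\log(2/\sigma(B))}\Big).
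\end{equation}
They pass to higher codimension by a martingale argument. We repeat that argument for the parameters we need.

\begin{lem}\label{lem:KR}
Let $r\ge1$, $m\ge Cr^2$, and $\sigma(B)\ge e^{-r}$. If $H$ is a uniformly random subspace of codimension $n\le m/2$, then $\Pr[\sigma_H(B)<\sigma(B)/2]\le e^{-cm/r^2}$.
\end{lem}

\begin{proof}
Choose $\R^m=H_0\supset H_1\supset\dots\supset H_n=H$, each a random hyperplane in the previous one. Then $Z_j=\sigma_{H_j}(B)$ is a martingale. Stop it at the first time $\tau$ with $Z_\tau<Z_0/2$, and put $Y_j=Z_j/Z_{j-1}-1$.

Let $\kappa=cm/r$. Given the past, for $j\le\tau$ we have $\E Y_j=0$ and $-1\le Y_j\le2e^r$. By \eqref{eq:KR}, $\Pr[|Y_j|\ge u]\le Ce^{-\kappa u}$ for $0<u\le1$.

For $1\le\lambda\le\kappa/4$ put $\psi(y)=(1+\max\{y,-1/2\})^{-\lambda}$. Taylor's theorem gives $\psi(y)\le1-\lambda y+4\lambda^2y^2e^{2\lambda y_-}$. Since $m\ge Cr^2$, we have $\kappa\ge4r$. So, given the past,
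\[
\E\psi(Y_j)\le1+C\lambda^2(\kappa^{-2}+e^{2r-\kappa})\le\exp(C\lambda^2/\kappa^2).
\]
If $\tau\le n$ and no $Y_j$ with $j\le\tau$ is below $-1/2$, then $\prod_{j\le\tau}\psi(Y_j)\ge2^\lambda$. By Markov's inequality and a union bound,
\[
\Pr[\tau\le n]\le2^{-\lambda}e^{Cm\lambda^2/\kappa^2}+Cme^{-\kappa/2}.
\]
Take $\lambda$ to be a small constant times $\kappa^2/m$. This is $\Theta(m/r^2)$ and lies in $[1,\kappa/4]$. Since $\kappa$ is at least a large constant times $\sqrt m$, the right side is at most $e^{-cm/r^2}$.
\end{proof}

\end{document}
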